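# Nearest neighbor graph Laplacians with vertex masses resolve a fixed fraction of the spherical harmonics

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based spherical neural networks replace the spherical harmonics by the eigenvectors of a sparse graph Laplacian on $n$ pixels. For this to respect rotations, the eigenvectors should come in groups of size $2\ell+1$, the $\ell$th group spanning approximately the harmonics of degree $\ell$. Experiments with heat kernel weights suggested that the number of neighbors must then grow with $n$.

We prove that it need not grow if the vertex masses can be chosen. On every sufficiently fine regular sampling, including HEALPix, the $k$-nearest neighbor graph, with $k$ independent of $n$, carries nonnegative edge weights and positive vertex masses for which the $\ell$th group has alignment at least $1-\varepsilon$ with the harmonics of degree $\ell$, for all $\ell\le c_\varepsilon\sqrt n$. The order $\sqrt n$ is optimal. After an explicit fractional linear transformation, the eigenvalues of that group lie within $\varepsilon\ell$ of $\ell(\ell+1)$. The constant $k$ is large and the masses are very unequal, so we make no claim about the cost of polynomial filters.

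## 1 Introduction and general background

### 1.1 Introduction

A spherical convolution multiplies the harmonics of each degree by a number, and a graph convolution does the same to the eigenvectors of a graph Laplacian. DeepSphere [2, 3] uses the second as a cheap substitute for the first. Milani [1] tested this substitution on the HEALPix sampling [4], by measuring how much of the energy of each group of eigenvectors lies in the correct degree. With the original graph, of at most eight neighbors per pixel, the alignment did not improve with the resolution. With tuned heat kernel graphs, the number of degrees aligned above 80% grew roughly like $\sqrt n$, but the number of neighbors grew as well. A fit suggested $O(n^{5/4})$ edges.

We ask how many degrees can be aligned when the number of neighbors stays bounded and the weights stay nonnegative. The answer is a constant times $\sqrt n$, as many as the number of pixels allows.

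Chapter 2 reviews earlier work and states the theorem. In Chapter 3 we build a one-dimensional Laplacian with almost no dispersion, and in Chapter 4 we carry it to the sphere. These operators may have negative weights, which Chapter 5 removes without changing the eigenvectors. Chapter 6 places the resulting graph on the pixels.

### 1.2 Samplings and alignment

Let $\Delta\ge0$ be the Laplace-Beltrami operator of $\mathbb S^2$, let $V_\ell$ be its eigenspace for $\lambda_\ell=\ell(\ell+1)$, and let $\Pi_M=\bigoplus_{\ell\le M}V_\ell$. We write $\|f\|$ for the norm of $L^2(\mathbb S^2)$ and $\|f\|_{H^1}=\|f\|+\|\nabla f\|$. An orthonormal basis of $V_\ell$ satisfies $\sum_if_i^2=(2\ell+1)/4\pi$. For $f\in V_\ell$ and any cap $B_r$ of radius $r$,

$$\|f\|_\infty^2\le\frac{2\ell+1}{4\pi}\|f\|^2,\qquad\int_{B_r}f^2\le Cr\|f\|^2. \tag{1}$$

The second bound is in [16] for $r\ge1/\ell$, and follows from the first for smaller $r$.

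**Definition 1.1.** A set $\mathcal P\subset\mathbb S^2$ of $n$ pixels is *$b$-regular* if the sphere has a partition into patches $\sigma_p\ni p$ of diameter at most $b/\sqrt n$ and area $|\sigma_p|\ge1/(bn)$.

HEALPix is $b$-regular with $b$ independent of the resolution [4, 18]. Let $Tf=(f(p))_{p\in\mathcal P}$ and $\|v\|_{\mathcal P}^2=\sum_p|\sigma_p|v_p^2$. For equal area samplings, this is a multiple of the Euclidean norm.

**Definition 1.2.** The *alignment* of two subspaces of $\mathbb R^{\mathcal P}$ of equal dimension is the mean squared cosine of their principal angles in the norm $\|\cdot\|_{\mathcal P}$.

This is the fraction of energy plotted in [1], with an orthogonal projection in place of the discrete harmonic transform.

## 2 Discrete Laplacians

### 2.1 The main result

We use discrete Laplacians of the form [1, equation (25)],

$$(\mathbf Lv)_p=\frac1{d_p}\sum_{p'}w_{pp'}(v_p-v_{p'}),\qquad d_p>0,\quad w_{pp'}=w_{p'p}, \tag{2}$$

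and require $w_{pp'}\ge0$. The matrix $\mathbf L$ is self-adjoint for the norm $\|v\|_d^2=\sum_pd_pv_p^2$. Let $0=\mu_0\le\mu_1\le\cdots$ be its eigenvalues. Let $E_\ell$ be the span of the eigenvectors with indices $\ell^2\le i<(\ell+1)^2$.

**Theorem 2.1.** *For every $b$ there are constants $k,c,C>0$ with the following property. Let $0<\varepsilon<1/2$, and let $\mathcal P$ be a $b$-regular sampling with $n\ge n_0(b,\varepsilon)$. There are positive masses $d_p$, nonnegative symmetric weights supported on the $k$-nearest neighbor graph of $\mathcal P$, and a number $0<t\le C/(\varepsilon^2n)$ such that, for every $\ell\le c\,\varepsilon^3\sqrt n$:*

*(i) for $\ell^2\le i<(\ell+1)^2$ we have $t\mu_i<1$ and*
$$\Big|\frac{\mu_i}{1-t\mu_i}-\ell(\ell+1)\Big|\le\varepsilon\ell;$$

*(ii) the alignment of $E_\ell$ with $TV_\ell$ is at least $1-\varepsilon$;*

*(iii) every $f\in V_\ell$ satisfies $\operatorname{dist}_d(Tf,E_\ell)\le\varepsilon\|f\|$ and $\big|\,\|Tf\|_d-\|f\|\,\big|\le\varepsilon\|f\|$.*

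The range of degrees is optimal up to the factor $c\varepsilon^3$, since $(\ell+1)^2\le n$ is necessary.

*Remark.* Part (iii) gives equivariance even for filters that separate consecutive degrees. Suppose that $|\phi|\le1$ and that $\phi$ takes a constant value $\phi_\ell$ on the $\ell$th group of eigenvalues. Then for every $f\in V_\ell$ and every rotation $g$,
$$\|\phi(\mathbf L)T(f\circ g)-\phi_\ell\,T(f\circ g)\|_d\le2\varepsilon\|f\|.$$

### 2.2 Earlier work

Belkin and Niyogi [5] proved spectral convergence of the heat kernel graph Laplacian, and Burago et al. [6] gave deterministic error bounds for proximity graphs. Both need a growing number of neighbors. Armstrong and Venkatraman [7] obtained rates for much sparser random graphs.

The difficulty here is that the relative gap between $\lambda_\ell$ and $\lambda_{\ell+1}$ is only $2/\ell$. A method of order $2m$ has a relative error bound $O((\ell^2/n)^m)$, which separates the groups only for $\ell\ll n^{m/(2m+1)}$. For linear finite elements this is $n^{1/3}$, and no fixed order gives $\sqrt n$. In the Helmholtz literature this loss is called the pollution effect [9], and it is removed by letting the order grow [10]. Völler et al. [8] optimize spherical lattices numerically to reduce the splitting of the groups. We know of no earlier proof that a bounded number of neighbors and nonnegative weights can reach the order $\sqrt n$.

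Several ingredients are borrowed.

- Our one-dimensional blocks are classical all-pass filters [12].
- Guddati et al. [11] chain reflectionless elements so that their phases add up to a Padé approximant, which is accurate at the ends of the chain. We choose and order the blocks so that the phase error is bounded at every intermediate node too.
- The map from the torus to the sphere is Peirce's quincuncial projection [13].
- The auxiliary chains of Chapter 5 are an exact analogue of the subdivision gadgets of [14]. The change of basis that follows them is in the spirit of positive realization theory [15].

Below, $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve absolute constants. In Chapter 6 they may depend on $b$.

## 3 A one-dimensional Laplacian with almost no dispersion

**Proposition 1.** *There are $\tau,K_0>0$ such that the following holds for every large Fibonacci number $q$. There are a real orthogonal matrix $U$ indexed by $4q$ nodes, numbers $2^{-1/2}\le\omega_a\le C$ with $\Lambda:=\sum_a\omega_a^2=q\tau+O(1)$, and positions $X_a\in\mathbb R/\Lambda\mathbb Z$. With $A_1=(I-U)^\top(I-U)$, they satisfy:*

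*(a) The nodes form $q$ blocks of four, and block $j$ lies within $O(1)$ of $j\tau$. The matrix $U$ couples only equal or consecutive blocks.*

*(b) There are functions $G_a(K)=1+O(K^2)$, holomorphic on $|K|\le2K_0$ and within $1/20$ of $1$ there, with $G_a(-K)=\overline{G_a(K)}$ for real $K$. The vectors*
$$v^K_a=\omega_ae^{iKX_a}G_a(K),\qquad K\in\tfrac{2\pi}\Lambda\mathbb Z,\quad|K|\le K_0,$$
*are mutually orthogonal and satisfy $A_1v^K=K^2(1+O(q^{-5/2}))v^K$. On their orthogonal complement, $A_1\ge K_0^2/2$.*

*(c) An involution $a\mapsto a^*$ of the nodes commutes with $A_1$ and satisfies $\omega_{a^*}=\omega_a$, $X_{a^*}=-X_a$ and $G_{a^*}(K)=G_a(-K)$.*

*Proof.* **One block.** Fix a small $\theta_0>0$ and let $s_0=\tan(\theta_0/2)$. For $\alpha\in(0,\pi/2]$ define $\beta\in(0,\pi/2)$ by $\tan^2(\beta/2)=\sin\theta_0\sin\alpha$. On vectors $(x,y)\in\mathbb R^2\times\mathbb R$, let $O$ rotate $x$ by $\theta_0/2$, and let
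$$\Gamma_\alpha(x^1,x^2,y)=(x^1\cos\beta+y\sin\beta,\ x^2,\ y\cos\beta-x^1\sin\beta).$$
Block $j$ has coordinates $(y_j^-,x_j,y_j^+)$ and a parameter $\alpha_j$. Define the orthogonal map $U$ by
$$(x_j,y_j^-)_{\rm new}=O\Gamma_{\alpha_j}O(x_j,y_j^+),\qquad(y_j^+)_{\rm new}=y_{j+1}^-.$$

We solve $Uv=zv$ for $z=e^{i\theta}$ in a complex neighborhood of $1$. Put $(u_1,u_2)=Ox_j$ and $w=z(z-\cos\theta_0)/(1-z\cos\theta_0)$. Elimination gives
$$u_1=-\frac{y_j^+\sin\beta}{\cos\beta+w},\qquad u_2=-\frac{wu_1\sin\theta_0}{z-\cos\theta_0},\qquad y_j^+=z\,\frac{\cos\beta+w}{1+w\cos\beta}\,y_j^-,\qquad y_{j+1}^-=zy_j^+.$$
Thus block $j$ equals $y_j^-$ times a holomorphic vector bounded uniformly in $\alpha_j$, and the solution on the infinite chain is unique up to a scalar.

The map $z\mapsto(z+r)/(1+rz)$ multiplies $s=\tan(\theta/2)$ by $(1-r)/(1+r)$. Hence $y_{j+1}^-=e^{i(2\theta+\psi_{\alpha_j})}y_j^-$, where

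$$\psi_\alpha(s)=2\arctan\frac{2s_0s\sin\alpha}{s_0^2-s^2}=4\sum_{m\text{ odd}}\Big(\frac s{s_0}\Big)^m\frac{\sin m\alpha}m. \tag{3}$$

The corresponding eigenvalue of $A_1$ is $\xi^2$, with $\xi=2\sin(\theta/2)=2s/\sqrt{1+s^2}$.

**The mean phase.** We want the mean of $2\theta+\psi_\alpha$ to be exactly proportional to $\xi$. Set
$$\tau=\frac{\pi+2\theta_0}{2\sin(\theta_0/2)},\qquad g(s)=\tau\xi-2\theta=\sum_{m\text{ odd}}g_ms^m,\qquad D(\alpha)=\frac1\pi\sum_{m\text{ odd}}mg_ms_0^m\sin m\alpha.$$
As $\theta_0\to0$ we have $|g_m|\le C2^mg_1$ uniformly. Since $|\sin m\alpha|\le m\sin\alpha$, we can fix $\theta_0$ so that $D(\alpha)\asymp\sin\alpha$ on $[0,\pi/2]$. The odd sines are orthogonal on this interval, so
$$\int_0^{\pi/2}D=\frac{g(s_0)}\pi=1,\qquad\int_0^{\pi/2}\psi_\alpha(s)D(\alpha)\,d\alpha=g(s).$$

**The order of the blocks.** Let $\alpha(u)$ be the quantile function of the density $D$. It satisfies $|\alpha'(u)|\lesssim u^{-1/2}$ and $|\alpha''(u)|\lesssim u^{-3/2}$. Write $[x]$ for the distance from $x$ to $\mathbb Z$.

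The periodic function $x\mapsto\psi_{\alpha(2[x])}(s)$ has mean $g(s)$. Its other Fourier coefficients are $O(|m|^{-3/2})$, uniformly for complex $|s|\le s_0/2$. To see this, integrate by parts once, and once more on the region $[x]>1/|m|$.

Let $q'$ be the Fibonacci number preceding $q$, and set
$$\alpha_j=\alpha\big(2[(jq'+\tfrac12)/q]\big).$$
The partial quotients of $q'/q$ are bounded, so $[mq'/q]\gtrsim1/|m|$ whenever $q\nmid m$. By this spacing and by periodicity, the sum of $1/[mq'/q]$ over $R\le m<2R$ with $q\nmid m$ is $O(R\log2R)$. Summing a geometric series for each Fourier mode now gives

$$\sum_{j=0}^{l-1}(2\theta+\psi_{\alpha_j})=l\tau\xi+\begin{cases}O(1),&0\le l\le q,\\O(q^{-3/2}),&l=q.\end{cases} \tag{4}$$

The errors are odd holomorphic functions of $\xi$ on a fixed disc.

At $z=1$, block $j$ of the solution has $y_j^\pm=1$ and $x_j=(0,\sqrt{2\sin\alpha_j/s_0})$. Its squared norm is the derivative of $2\theta+\psi_{\alpha_j}$ at $\xi=0$. Let $\Lambda$ be the sum of these squared norms, and write the total phase in (4), for $l=q$, as $\Lambda K$. Then $\Lambda=q\tau+O(q^{-3/2})$ and $K=\xi(1+O(q^{-5/2}))$.

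We use $K$ as the parameter and call the solution $v^K$. It is periodic exactly when $K\in(2\pi/\Lambda)\mathbb Z$. These periodic solutions are all the eigenvectors of $U$ with eigenvalue near $1$. Their eigenvalues are distinct, so they are orthogonal.

**The nodes.** The sequence $\alpha_j$ has a reflection symmetry. After a cyclic relabeling, $\alpha_{j_0-j}=\alpha_j$ with $j_0\in\{0,1\}$. Let $\Sigma$ send block $j$ to block $j_0-j$, exchange $y^+$ and $y^-$, and change the sign of $x^1$. Changing the sign of $x^1$ conjugates $O$ and $\Gamma_\alpha$ to their inverses, so $\Sigma U\Sigma=U^{-1}$.

It follows that $\Sigma v^K=\chi(K)v^{-K}$, where $\chi$ is holomorphic and uniformly bounded, $\chi(0)=1$ and $\chi(K)\chi(-K)=1$. Dividing $v^K$ by $\chi(K)^{1/2}$, we get $\Sigma v^K=v^{-K}$. For real $K$ this vector is also $\overline{v^K}$.

The reflection of a block has a two-dimensional even subspace and a two-dimensional odd one. Choose orthonormal bases $e,e'$ and $o,o'$ of them, depending only on $\alpha_j$, with $e$ in the direction of $v^0$. Take as nodes the orthonormal vectors
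$$\tfrac12(e+e')\pm o/\sqrt2,\qquad\tfrac12(e-e')\pm o'/\sqrt2.$$
Then $\Sigma$ permutes the nodes, and $\omega_a:=v_a^0\in[2^{-1/2},C]$.

By (4), for $a$ in block $j$ the function $e^{-iKj\tau}v_a^K/\omega_a$ is holomorphic and uniformly bounded. At $0$ it has value $1$ and a purely imaginary derivative, which we write as $i(X_a-j\tau)$. This defines $X_a$ and $G_a$. Taking $K_0$ small proves (a)–(c). ∎

## 4 From the torus to the sphere

### 4.1 A discrete Laplacian with signed weights

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$. The Weierstrass function, followed by stereographic projection, is a conformal map $\wp:\mathbb T\to\mathbb S^2$. It identifies $x$ with $-x$ and has four simple branch points. The round metric pulls back to $\rho|dx|^2$, where $\rho$ is smooth, even, and comparable to the squared distance to the branch points.

We identify functions on the sphere with even functions on $\mathbb T$, and give $\mathbb T$ the measure $dx/2$. Write $\|\cdot\|_{\mathbb T}$ and $\|\cdot\|_8$ for its $L^2$ and $L^8$ norms, and $\Delta_0\ge0$ for its Laplacian. Then $\Delta_0f=\rho\Delta f$ and $\|f\|=\|\sqrt\rho f\|_{\mathbb T}$, while $\|\nabla f\|$ is the same on both surfaces. Moreover,

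$$\|f\|_8\lesssim\|f\|_{H^1},\qquad\|f\|_{\mathbb T}^2\lesssim\|f\|\,\|f\|_{H^1}. \tag{5}$$

The first bound is the Sobolev-Poincaré inequality. For the second, integrate $f^2\operatorname{div}Y$ by parts, where $Y$ is a smooth vector field with $|Y|\lesssim\sqrt\rho$ and $\operatorname{div}Y\ge1-C\rho$.

From now on a *node* is a pair $a=(a_1,a_2)$ of nodes from Proposition 1. Put $h=1/\Lambda$ and
$$A=A_1\otimes I+I\otimes A_1,\qquad\omega_a=\omega_{a_1}\omega_{a_2},\qquad X_a=(X_{a_1},X_{a_2}),\qquad x_a=hX_a\in\mathbb T.$$
Define
$$\nu_a=h^2\omega_a^2/2,\qquad\rho_a=\rho(x_a)+h^2,\qquad m_a=\nu_a\rho_a.$$
Let $\|\cdot\|_\nu$ and $\|\cdot\|_m$ be the weighted $\ell^2$ norms, and let $\omega$ and $\rho_h$ denote multiplication by $\omega_a$ and $\rho_a$. Our intermediate Laplacian and its energy are
$$\mathcal L=h^{-2}\rho_h^{-1}\omega^{-1}A\omega,\qquad\mathcal E(v)=\langle v,\mathcal Lv\rangle_m=\tfrac12\langle\omega v,A\omega v\rangle.$$
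The operator $\mathcal L$ commutes with $a\mapsto a^*=(a_1^*,a_2^*)$. In this chapter we restrict it to even vectors.

Let $\eta$ be a smooth even cutoff, supported in $[-K_0,K_0]$ and equal to $1$ near $0$. Define a map from functions to vectors by
$$(We^{i\zeta\cdot x})_a=e^{i\zeta\cdot x_a}\prod_{j=1}^2\eta(h\zeta_j)G_{a_j}(h\zeta_j),\qquad\zeta\in2\pi\mathbb Z^2.$$
It sends real even functions to real even vectors. Since $G_a=1+O(K^2)$, there are uniformly Schwartz kernels $k_a$ such that

$$(Wf)_a=\int_{\mathbb R^2}k_a(y)f(x_a+hy)\,dy,\qquad\int k_a=1,\qquad\int yk_a=0. \tag{6}$$

Let $W^*$ be the adjoint for $\|\cdot\|_{\mathbb T}$ and $\|\cdot\|_\nu$, and let $\mathcal Kf=\rho_h^{-1}W(\rho f)-Wf$.

**Proposition 2.** *The map $W$ is uniformly bounded from $\|\cdot\|_{\mathbb T}$ to $\|\cdot\|_\nu$, and*

$$\|v-WW^*v\|_\nu\lesssim h\,\mathcal E(v)^{1/2},\qquad\|\nabla W^*v\|\lesssim\mathcal E(v)^{1/2}, \tag{7}$$

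$$\|\mathcal LWf-\rho_h^{-1}W\Delta_0f\|_m\lesssim h^{1/2}\|\nabla f\|, \tag{8}$$

$$\|\mathcal Kf\|_m\lesssim h^2\|\nabla f\|+h^{7/4}\|f\|_8, \tag{9}$$

$$\big|\,\|Wf\|_m-\|f\|\,\big|\lesssim h\|f\|_{H^1}. \tag{10}$$

*Proof.* By Proposition 1(b), $W$ maps distinct exponentials to orthogonal eigenvectors of $\rho_h\mathcal L$, or to zero. Thus $W^*W$ is a bounded Fourier multiplier equal to $1+O(h|\zeta|)$. The eigenvalues are $|\zeta|^2(1+O(h^{5/2}))$, and all remaining eigenvalues are $\gtrsim h^{-2}$. This proves boundedness and (7). It also proves (8), because $|\zeta|\lesssim1/h$ on the support of the cutoff and $\rho_a^{-1/2}\le1/h$.

For (9), let $(\mathcal Mf)_a=\int(1+|y|)^{-3}|f(x_a+hy)|\,dy$. This operator is uniformly bounded from $L^p(\mathbb T)$ to $\ell^p(\nu)$. We have
$$\rho(x_a+hy)-\rho_a=h\nabla\rho(x_a)\cdot y+O(h^2(1+|y|^2)),\qquad|\nabla\rho(x_a)|\lesssim\rho_a^{1/2}.$$
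The kernel $yk_a$ has mean zero. By Poincaré's inequality on dyadic balls, its integral against $f(x_a+hy)$ is $O(h(\mathcal M\nabla f)_a)$. Therefore
$$\rho_a^{1/2}|(\mathcal Kf)_a|\lesssim h^2(\mathcal M\nabla f)_a+h^2\rho_a^{-1/2}(\mathcal Mf)_a.$$
The $\ell^{8/3}(\nu)$ norm of $\rho_a^{-1/2}$ is $O(h^{-1/4})$, so Hölder's inequality gives (9).

Finally, $\|Wf\|_m^2=\langle W^*Wf,\rho f\rangle_{\mathbb T}-\langle Wf,\mathcal Kf\rangle_m$. By (5) and (9), this differs from $\|f\|^2$ by at most $Ch\|f\|_{H^1}(\|f\|+\|Wf\|_m)$, which gives (10). ∎

### 4.2 Alignment of the eigenspaces

Fix a small $\delta>0$, assume $h\le\delta^3$, and put $M=\lfloor\delta/h\rfloor$ and $\ell_{\max}=\lfloor\delta M\rfloor$. Let $Z_\ell$ be the spectral projector of $\mathcal L$ for the interval $[\ell^2,(\ell+1)^2)$. For $f=\sum f_\ell\in\Pi_M$, with $f_\ell\in V_\ell$, define $Jf=\sum_\ell Z_\ell Wf_\ell$.

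**Proposition 3.** *For $f\in\Pi_M$ we have $\|Jf-Wf\|_m\lesssim\delta\|f\|$ and $\|Jf\|_m=(1+O(\delta))\|f\|$. For $\ell\le\ell_{\max}$, the range of $Z_\ell$ is $JV_\ell$, and its $2\ell+1$ eigenvalues are $\lambda_\ell+O(\delta\ell)$.*

*Proof.* For $1\le\ell\le M$, equations (1), (8) and (9) give

$$\|(\mathcal L-\lambda_\ell)Wf_\ell\|_m\lesssim\big(\ell^3h^2+\ell^{5/2}h^{7/4}+\ell h^{1/2}\big)\|f_\ell\|\lesssim\delta\ell\|f_\ell\|. \tag{11}$$

For $\ell=0$ the left side vanishes. The $j$th interval is at distance at least $\ell|j-\ell|$ from $\lambda_\ell$, so
$$\sum_j|j-\ell|^2\|Z_jWf_\ell\|_m^2\lesssim\delta^2\|f_\ell\|^2.$$
By Cauchy-Schwarz,
$$\|Wf-Jf\|_m^2=\sum_j\Big\|\sum_{\ell\ne j}Z_jWf_\ell\Big\|_m^2\lesssim\sum_{j,\ell}|j-\ell|^2\|Z_jWf_\ell\|_m^2\lesssim\delta^2\|f\|^2.$$
Together with (10), this proves the first sentence.

We now exclude additional eigenvectors. Let $v$ be a unit vector in the range of $Z_\ell$, with $\ell\le\ell_{\max}$. Put $F=W^*v$, and let $f$ be the projection of $F$ on $\Pi_M$. By (7), $\|v-WF\|_m\lesssim\delta$ and $\|\nabla F\|\lesssim\delta M$. Hence $\|F-f\|\lesssim\delta$. Equation (10) then gives $\|W(F-f)\|_m\lesssim\delta$ and $\|F\|\lesssim1$. Consequently $\|v-Jf\|_m\lesssim\delta$.

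If $v$ were orthogonal to $JV_\ell$, it would be orthogonal to all of $J\Pi_M$. For small $\delta$ this is impossible, so the range of $Z_\ell$ is $JV_\ell$. Applying $Z_\ell$ in (11) locates its eigenvalues. ∎

The norm $\|\cdot\|_m$ gives little weight to the nodes near the branch points. To measure alignment on the pixels, we also need a bound that gives them full weight.

**Proposition 4.** *Let $\ell\le\ell_{\max}$, and let $(v_i)$ be an $m$-orthonormal basis of $JV_\ell$. Then $\sum_i\|v_i\|_\nu^2\lesssim2\ell+1$.*

*Proof.* We may assume $\ell\ge1$. Let $v\in JV_\ell$ have $\|v\|_m=1$, and put $F=W^*v$. As above, $\|F\|\lesssim1$, and (7) gives $\|v\|_\nu\lesssim\|F\|_{\mathbb T}+1$. For a spherical polynomial $g$, equation (8) yields
$$\langle F,(\Delta-\lambda_\ell)g\rangle=\langle(\mathcal L-\lambda_\ell)v,Wg\rangle_m-\lambda_\ell\langle v,\mathcal Kg\rangle_m+O(h^{1/2}\|\nabla g\|).$$
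Using (9), (10) and $\ell h\le1$, we obtain

$$|\langle F,(\Delta-\lambda_\ell)g\rangle|\lesssim\ell\|g\|+\|\nabla g\|+\ell^{1/4}\|g\|_8. \tag{12}$$

Split $F=F'+F''$ into degrees at most $2\ell$ and degrees above $2\ell$. Taking for $g$ the truncations of $F''$ gives $\|\nabla F''\|\lesssim\ell^{1/4}$. Thus $\|F''\|\lesssim\ell^{-3/4}$, and (5) gives $\|F''\|_{\mathbb T}\lesssim1$.

For a point $p\in\mathbb S^2$, let $z_j$ be the reproducing kernel of $V_j$ at $p$, and take
$$g=\sum_{j\le2\ell,\ j\ne\ell}\frac{z_j}{\lambda_j-\lambda_\ell}.$$
Then $\|g\|\lesssim\ell^{-1/2}$, $\|\nabla g\|\lesssim\ell^{1/2}$ and $\|g\|_\infty\lesssim\log2\ell$. Equation (12), with (1) for the missing degree $\ell$, gives $|F'(p)|\lesssim\sqrt\ell$.

The map $v\mapsto F'(p)$ is linear, so $\sum_i|F_i'(p)|^2\lesssim\ell$ for every $p$. Integrating over $\mathbb T$ ends the proof. ∎

## 5 Removing the negative weights

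A *network* is a graph with nonnegative weights, with energy $\sum_{\{i,j\}}w_{ij}(u_i-u_j)^2$. Some of its vertices are *visible* and the others are *hidden*. Given visible values, the *harmonic extension* minimizes the energy over the hidden values.

We will realize exactly, as such a minimum, the form

$$\mathcal S(v)=\min_y\big\{\mathcal E(y)+t^{-1}\|v-y\|_m^2\big\}=\langle v,\mathcal L(I+t\mathcal L)^{-1}v\rangle_m. \tag{13}$$

The minimizer is $y=(I+t\mathcal L)^{-1}v$, and $\mathcal S$ has the same eigenvectors as $\mathcal L$. In this chapter vectors need not be even.

### 5.1 The heat kernel is almost positive

**Proposition 5.** *There are $c,C>0$ such that, for every $R$ and all $q\ge q_0(R)$,*
$$(e^{-rA})_{ab}\ge\frac cr\,e^{-|X_a-X_b|^2/4r}-Ce^{-cr}\qquad\text{for }1\le r\le R,\ |X_a-X_b|\le R.$$

*Proof.* Since $e^{-rA}=e^{-rA_1}\otimes e^{-rA_1}$, and all entries have modulus at most $1$, it suffices to prove the one-dimensional version. Let $x=X_a-X_b\ge0$, and put
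$$G(K)=\frac{G_a(K)G_b(-K)}{\Lambda^{-1}\sum_e\omega_e^2G_e(K)G_e(-K)}.$$
This function is holomorphic, with $|G-1|\le1/2$ on $|K|\le2K_0$. The eigenvector expansion from Proposition 1(b) is a Riemann sum. For $q\ge q_0(R)$ it gives
$$(e^{-rA_1})_{ab}=\frac{\omega_a\omega_b}{2\pi}\int_{-K_0}^{K_0}e^{-rK^2+iKx}G(K)\,dK+O(e^{-cr}).$$

Shift the contour to $\operatorname{Im}K=\min(x/2r,K_0/2)$. The vertical sides contribute $O(e^{-rK_0^2})$. If $x\le rK_0$, the horizontal side is
$$e^{-x^2/4r}\int_{-K_0}^{K_0}e^{-rK^2}G(K+ix/2r)\,dK,$$
whose real part is at least $cr^{-1/2}e^{-x^2/4r}$. If $x>rK_0$, both the horizontal side and this Gaussian are $O(e^{-rK_0^2/4})$. ∎

### 5.2 An exact network

**Proposition 6.** *There is an absolute constant $\kappa>0$ such that, for large $q$ and $t=h^2/\kappa$, there is a connected network with the following properties.*

*(a) Its visible vertices are the nodes. Each hidden vertex $i$ is located at a node $a(i)$, with $O(1)$ hidden vertices per node. All edges have length $O(h)$ in $\mathbb T$.*

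*(b) The harmonic extension $\tilde v$ of $v$ has energy $\mathcal S(v)$.*

*(c) With $y=(I+t\mathcal L)^{-1}v$, we have $\sum_{i\ \rm hidden}|\tilde v_i-y_{a(i)}|^2\lesssim\mathcal S(v)$.*

*Proof.* We first change variables so that every entry of the wrong sign is exponentially small. We then split each such entry into short hops, and hide the hops under edges of positive weight.

Until the last step we write $v,y$ for $\omega v,\omega y$, and measure distances between the $X_a$. With $\gamma=\operatorname{diag}(\kappa\rho_a)$,
$$2\mathcal S=\min_y\big\{\langle y,Ay\rangle+\langle v-y,\gamma(v-y)\rangle\big\}.$$
We will fix a large integer $N$, then take $\kappa$ small, and finally $q$ large.

**Step 1: a factorization.** Let $\varphi_0(\lambda)=\pi^{-1/2}\int_0^Nr^{-1/2}e^{-r\lambda}dr$. The classical identity

$$1-\lambda\varphi_0(\lambda)^2=1-\operatorname{erf}^2\sqrt{N\lambda}=\frac4\pi\int_0^1\frac{e^{-N(1+u^2)\lambda}}{1+u^2}\,du \tag{14}$$

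follows by differentiating in $\lambda$. Let $\varphi$ be the Taylor polynomial of $\varphi_0$ of degree $100N$. On $[0,8]$, which contains the spectrum of $A$, we have $|\varphi-\varphi_0|\le e^{-N}$ and $\varphi\ge c$. Define the polynomials
$$P=1-\lambda\varphi^2,\qquad H=\frac{1-P}{\varphi(0)^2},\qquad B=\frac{\varphi P}{\varphi(0)},\qquad Q=\frac{1-P^2}\lambda=\varphi^2(1+P).$$
They satisfy $B(0)=1$, $Q>0$ on $[0,8]$, and

$$Q+B^2/H=1/\lambda. \tag{15}$$

We use the same letters for their values at $A$. These matrices have range $O(N)$. We claim that

$$P_{ab},B_{ab},Q_{ab}\ge-e^{-cN}\ \text{ for all }a,b,\qquad P_{ab},B_{ab}\ge c/N\ \text{ if }|X_a-X_b|\le\sqrt N. \tag{16}$$

To prove this we may replace $\varphi$ by $\varphi_0$ and consider only distances $x=|X_a-X_b|=O(N)$. By (14), $P$ and $B$ become averages of $e^{-rA}$ over $r\in[N,3N]$, so Proposition 5 applies.

Similarly, $Q$ becomes $\int_0^{4N}\beta(r)e^{-rA}dr$, where $0\le\beta\le1$ and $\beta=1$ on $[0,2N]$. If $x\le N^{1/4}$, Proposition 5 gives $Q_{ab}\ge c\log N-C>0$. If $x>N^{1/4}$, the times $r\le c'x$ contribute $O(e^{-cx})$, by the exponential series and the bounded range of $A$. Proposition 5 handles the other times and gives
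$$Q_{ab}\ge ce^{-x^2/4N}-Ce^{-c_1x}.$$
This is nonnegative when $x\le2c_1N$, and at least $-Ce^{-2c_1^2N}$ otherwise. Thus (16) holds for large $N$.

The polynomial $Q$ has odd degree and is positive on $[0,8]$. By the Markov-Lukács theorem [17, Theorem 1.21.1], it has the form $\lambda p_1^2+(8-\lambda)p_2^2$ with real polynomials of degree $O(N)$. With $U_1=U\otimes I$ and $U_2=I\otimes U$,
$$A=\sum_j(I-U_j)^\top(I-U_j),\qquad8I-A=\sum_j(I+U_j)^\top(I+U_j).$$
Hence $Q=Y^\top Y$, where $Y$ has range $O(N)$ and four rows per node.

**Step 2: almost all signs are correct.** By (15),
$$\langle y,Ay\rangle=\min\{\langle u,Hu\rangle+|z|^2:\ Bu+Y^\top z=y\}.$$
Writing $e=v-Bu$, we conclude that $2\mathcal S$ is the minimum over $u,z$ of

$$\mathcal F=\langle u,Hu\rangle+|z|^2+|\gamma^{1/2}(e-Y^\top z)|^2. \tag{17}$$

The substitution $z=z'+Y\gamma e$ turns this into
$$\mathcal F=\langle u,Hu\rangle+|z'|^2+\langle e,\gamma e\rangle-\langle\gamma e,Q\gamma e\rangle+|\gamma^{1/2}(Y^\top z'+Q\gamma e)|^2.$$
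The matrix of this form has range $O(N)$ and the following entries.

| Variables | Entry |
|---|---|
| $u_a,u_b$ | $(\delta_{ab}-P_{ab})/\varphi(0)^2+O_N(\kappa)$ |
| $v_a,u_b$ | $\gamma_a(-B_{ab}+O_N(\kappa))$ |
| $v_a,v_b$, $a\ne b$ | $\gamma_a\gamma_b(-Q_{ab}+O_N(\kappa))$ |
| $v_a,z'$ | $\gamma_aO_N(\kappa)$ |
| $u_a,z'$ | $O_N(\kappa)$ |
| $z',z'$ | identity $+\,O_N(\kappa)$ |

Give the variable $v_a$ the scale $g=\gamma_a$, and every other variable the scale $g=1$. Call a nonzero off-diagonal entry *bad* if it is positive or involves $z'$. Since $\varphi(0)^2\asymp N$, equation (16) shows that for small $\kappa$:

- every bad entry satisfies $|\mathcal F_{ij}|\le e^{-c_2N}g_ig_j$;
- if $|X_a-X_b|\le\sqrt N$, the $(v_a,u_b)$ entry is at most $-c\gamma_a/N$, and for $a\ne b$ the $(u_a,u_b)$ entry is at most $-c/N^2$.

**Step 3: splitting the bad entries.** Put $l=\lceil C\sqrt N\rceil$ and $\vartheta=e^{-c_2N/(l+1)}\le e^{-c\sqrt N}$. Consider a bad entry between variables $\xi_i$ and $\xi_j$. Introduce new variables $\zeta_1,\dots,\zeta_l$, located at nodes along a path from the first location to the second, with steps of length at most $\sqrt N$. Repeated nodes are allowed.

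Let $\Gamma$ be the $l\times l$ tridiagonal matrix with diagonal $1$ and off-diagonal entries $\vartheta$. It is positive definite, and $|(\Gamma^{-1})_{1l}|=\vartheta^{l-1}/\det\Gamma\ge\vartheta^{l-1}$. So there is a number $\vartheta'$, with $|\vartheta'|\le\vartheta$, such that
$$-\vartheta\vartheta'g_ig_j(\Gamma^{-1})_{1l}=\mathcal F_{ij}.$$
Replace the term $2\mathcal F_{ij}\xi_i\xi_j$ by
$$\langle\zeta,\Gamma\zeta\rangle+2\vartheta g_i\xi_i\zeta_1+2\vartheta'g_j\xi_j\zeta_l+(\Gamma^{-1})_{11}(\vartheta g_i\xi_i)^2+(\Gamma^{-1})_{ll}(\vartheta'g_j\xi_j)^2.$$
Its minimum over $\zeta$ is exactly the term replaced.

Do this for every bad entry. The resulting form $\mathcal F'$ is nonnegative, and its minimum for fixed $v$ is still $2\mathcal S$. Call the variables $z'$ and $\zeta$ *auxiliary*. Adding uncoupled squares if needed, we may assume that each node carries the same number $D$ of them, with $4\le D\le N^C$.

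Each auxiliary variable has diagonal entry $1+O(N^C\vartheta)$. It is coupled only to variables within distance $\sqrt N$, with an entry at most $\vartheta$ times their scale. All other off-diagonal entries are nonpositive, and the diagonal entry of $u_a$ is at most $1$.

**Step 4: hiding the auxiliary variables.** At each node $a$, replace $u_a$ and the $D$ auxiliary variables by a vector $\mathbf x_a\in\mathbb R^{D+1}$. The variable $u_a$ is the mean of $\mathbf x_a$, and the auxiliary variables are its coordinates in an orthonormal basis of $\mathbf 1^\perp$. The entries of the vectors $\mathbf x_a$ will be the hidden vertices.

In these variables, the off-diagonal entries of $\mathcal F'$ are bounded above as follows.

| Variables | Upper bound |
|---|---|
| two entries of $\mathbf x_a$ | $(D+1)^{-2}-(D+1)^{-1}+N^C\vartheta$ |
| $\mathbf x_a,\mathbf x_b$, $a\ne b$, at distance $\le\sqrt N$ | $-cN^{-2}(D+1)^{-2}+N^C\vartheta$ |
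| $v_a,\mathbf x_b$ at distance $\le\sqrt N$ | $\gamma_a\big(-cN^{-1}(D+1)^{-1}+N^C\vartheta\big)$ |
| all other pairs | $0$ |

Since $\vartheta\le e^{-c\sqrt N}$, the first three bounds are negative for large $N$. We now fix $N$ and $\kappa$.

**Step 5: the network.** The form $\mathcal F'$ vanishes when $v_a=u_a=\omega_a$, $z'=0$, and the $\zeta$ take their minimizing values, which are $O(\vartheta)$. Since $\mathcal F'\ge0$, this is a null vector of its matrix. Its hidden entries are $\omega_a+O(N^C\vartheta)$, so they lie in $[1/4,C]$.

Divide each variable by the corresponding entry of this null vector. The matrix now has zero row sums and nonpositive off-diagonal entries, so $\mathcal F'/2$ is the energy of a network. The division also restores the original normalization of $v$. The strictly negative entries make the network connected. This proves (a) and (b).

For (c), the hidden vertices at one node are joined by weights $\gtrsim1$, and $u_a/\omega_a$ is a convex combination of their values. Hence $\sum_i|\tilde v_i-u_{a(i)}/\omega_{a(i)}|^2\lesssim\mathcal S$. At the minimum of (17) we have $\omega y=Bu+Y^\top z$. Since $(1-B)^2\lesssim H$ on $[0,8]$,
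$$|u-\omega y|^2\lesssim\langle u,Hu\rangle+|z|^2\le2\mathcal S.$$
The two bounds give (c). ∎

## 6 Building the graph on the pixels

*Proof of Theorem 2.1.* Let $\delta$ be a small constant multiple of $\varepsilon$.

In the network of Proposition 6, merge each visible vertex $a$ with $a^*$ and add their masses $m_a$. We obtain a network $\mathcal N$ on the flat quotient $\mathbb T/\pm$, whose minimal energy is the restriction of $\mathcal S$ to even vectors. By (13), the eigenvectors of this form relative to the masses are the even eigenvectors of $\mathcal L$. Each eigenvalue $\lambda$ becomes $\lambda/(1+t\lambda)$.

**Placing the vertices.** The map $\wp$ crowds the nodes near the branch points, so we spread them out. Near each branch point choose holomorphic coordinates in which $\wp(z)=z^2$, and replace it by
$$\Psi(z)=z^2\max(1,\delta/|z|).$$
Elsewhere let $\Psi=\wp$. Then $\Psi:\mathbb T/\pm\to\mathbb S^2$ is a homeomorphism whose differential has singular values $\asymp(\rho+\delta^2)^{1/2}$. It differs from $\wp$ only over four caps of radius $O(\delta^2)$. Write $x_p=\Psi^{-1}(p)$.

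Divide the sphere into the Voronoi cells of a maximal $R/\sqrt n$-separated set. For large $R$, each cell contains at least $cR^2$ pixels. Its preimage under $\Psi$ has diameter $O(R/(\delta\sqrt n))$. Choose $q$ so that $h\asymp R/(\delta\sqrt n)$ and all these diameters are at most $h$. For $n\ge n_0(b,\varepsilon)$, the number $q$ is large and $h\le\delta^3$.

Draw the edges of $\mathcal N$ as shortest segments in $\mathbb T/\pm$. By Proposition 6(a), the number of vertices and segments meeting the preimage of a cell is bounded by an absolute constant. Fix $R=R(b)$ so that each cell has more pixels than this.

Assign to each vertex its own pixel in the cell containing its image. For each edge, choose a chain of distinct touching cells met by its image and joining its ends, and reserve a new pixel in each. Replace the edge by the path through these pixels. If the edge has weight $w$ and the path has $j$ edges, give each of them weight $jw$. This leaves the minimal energy unchanged.

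To attach the unused pixels, consider the graph in which two pixels are adjacent when their patches touch. Join each unused pixel, with weight $1$, to a neighbor that is one step closer to the used pixels. The resulting trees do not change the minimal energy, and the harmonic extension is constant on each.

The distance from $p$ to its root is at most a constant times $n^{-1/2}$ plus a constant times its distance to the used pixels. This is $O(h(\rho(x_p)+\delta^2)^{1/2})$, so the corresponding distance in $\mathbb T/\pm$ is $O(h)$.

All edges of the final graph have length $O(n^{-1/2})$. By regularity they belong to the $k$-nearest neighbor graph for some $k=k(b)$. The construction has two further properties.

- The harmonic extension $\tilde v_p$ is a convex combination of values at vertices of $\mathcal N$ within distance $O(h)$ of $x_p$.
- The pixels with $x_p$ within distance $O(h)$ of $x_a$ have total area $O(\nu_a(\rho_a+\delta^2))$.

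**The masses and the eigenvalues.** Give each visible pixel its mass in $\mathcal N$, and every other pixel the mass $\eta_0>0$. Let $\mathbf D$ be the mass matrix and $\mathbf A$ the matrix of the energy.

The graph is connected, so $(\mathbf A+\mathbf D)^{-1}\mathbf D$ is continuous at $\eta_0=0$. There its nonzero eigenvalues are $1/(1+\mu)$, where $\mu$ runs over the eigenvalues of $\mathcal S$ on even vectors. Its corresponding eigenvectors are the harmonic extensions. By Proposition 3 the groups with $\ell\le\ell_{\max}$ are isolated, so their spans are continuous too.

It therefore suffices to prove the estimates at $\eta_0=0$, with errors $O(\delta)$, and then take $\eta_0$ small. In this limit, $E_\ell$ is the harmonic extension of $JV_\ell$. Proposition 3 gives (i), and
$$\ell_{\max}\asymp\delta^2/h\asymp\delta^3\sqrt n,\qquad t=h^2/\kappa\asymp1/(\delta^2n).$$

**Two oscillation bounds.** For $f\in\Pi_M$, let $o_a=\sup_{|x-x_a|\le Ch}|f(x)-(Wf)_a|$. Apply (6), and the Poincaré and Sobolev inequalities on balls of radius $O(h)$. This gives

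$$\sum_a\nu_ao_a^2\lesssim h^2\|\nabla f\|^2+h^4\|\Delta_0f\|_{\mathbb T}^2\lesssim\delta^2\|f\|^2. \tag{18}$$

The same inequalities on the sphere give

$$\int_{\mathbb S^2}\sup_{|p'-p|\le Ch}|f(p')-f(p)|^2\,dp\lesssim\delta^2\|f\|^2. \tag{19}$$

In particular, $\|Tf\|_{\mathcal P}=(1+O(\delta))\|f\|$.

**Proof of (ii).** Let $f\in V_\ell$, $v=Jf$ and $y=(I+t\mathcal L)^{-1}v$. By Proposition 3,
$$\|v-Wf\|_m^2+\|v-y\|_m^2+h^2\mathcal S(v)\lesssim\delta^2\|f\|^2.$$
The two properties of the construction, Proposition 6(c) and (18) now give
$$\begin{aligned}\sum_p|\sigma_p|\,|\tilde v_p-f(\wp x_p)|^2&\lesssim h^2\mathcal S(v)+\sum_a\nu_a(\rho_a+\delta^2)\big(|y_a-v_a|^2+|v_a-(Wf)_a|^2+o_a^2\big)\\&\lesssim\delta^2\big(\|f\|^2+\|v\|_\nu^2+\|y\|_\nu^2+\|f\|_{\mathbb T}^2\big).\end{aligned}$$

Sum over an orthonormal basis $(f_i)$ of $V_\ell$. The maps $f\mapsto v$ and $f\mapsto y$ are uniformly bounded into $(JV_\ell,\|\cdot\|_m)$, so Proposition 4 bounds the sums of $\|v\|_\nu^2$ and $\|y\|_\nu^2$ by $O(2\ell+1)$. The identity $\sum f_i^2=(2\ell+1)/4\pi$ does the same for $\|f\|_{\mathbb T}^2$.

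Moreover, $\wp x_p=p$ except for pixels of total area $O(\delta^4)$, and the same identity controls those pixels. Therefore
$$\sum_i\|\widetilde{Jf_i}-Tf_i\|_{\mathcal P}^2\lesssim\delta^2(2\ell+1).$$
Since $T$ is nearly isometric on $V_\ell$, the alignment is $1-O(\delta^2)$.

**Proof of (iii).** Let $p_a$ be the pixel of the node $a$, so that $x_{p_a}$ is within distance $h$ of $x_a$. By (18) and Proposition 3,
$$\sum_am_a|f(p_a)-(Jf)_a|^2\lesssim\delta^2\|f\|^2+\sum_{a:\ p_a\text{ in a cap}}m_a\big(|f(\Psi x_{p_a})|^2+|f(\wp x_{p_a})|^2\big).$$
Under either map $\Psi$ or $\wp$, the images of the balls of radius $h$ about the $x_a$ have bounded overlap, diameter $O(h)$ and area $\gtrsim m_a$. By (19), the last sum is at most $C\delta^2\|f\|^2$ plus a constant times the integral of $f^2$ over four caps of radius $O(\delta^2)$. By (1), that integral is $O(\delta^2\|f\|^2)$.

Thus $\|Tf-\widetilde{Jf}\|_d\lesssim\delta\|f\|$. Since $\|\widetilde{Jf}\|_d=\|Jf\|_m=(1+O(\delta))\|f\|$, part (iii) follows. ∎

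## 7 Conclusions

The growth in the number of neighbors observed in [1] is not forced by sparsity, locality or nonnegativity of the weights. Among Laplacians of the form (2), a fixed number of nearest neighbors is enough to recover a fixed fraction of the spherical harmonics, degree by degree.

Theorem 2.1 is an existence result, and it uses the freedom to choose the masses. Most pixels act as hidden vertices of very small mass. Multiplication by $\mathbf L$ costs $O(n)$ operations, but $\mathbf L$ is not symmetric and its norm is large, so low-degree polynomials in $\mathbf L$ need not be useful filters. We do not know whether the theorem remains true with equal masses and nonnegative weights, or on planar graphs.
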